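# On the Cost of Dependent Arrivals in IoT Networks with Two Aggregators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two aggregators that relay the packets lost at a common sink receive dependent traffic, because their sensors interfere at the sink. We ask how this dependence affects each aggregator, and whether one can gain at the expense of the other. The model consists of two stable queues that slow each other down, serve at most one packet per slot each, and receive i.i.d. batch vectors with a finite exponential moment. We prove that more concordant batches with the same marginals make each stationary queue stochastically larger, and each FIFO delay larger in the increasing convex order. Asymmetry and multi-packet reception are allowed. The stochastic order can fail at finite times, and with three aggregators. The proof identifies the joint tail of the queues as the minimal solution of a linear system with nonnegative coefficients. For bounded batches, this system also gives upper and lower bounds on the mean delays with a geometrically vanishing gap. Finally, for homogeneous sensors under Rayleigh fading with an SINR threshold of at least one, we give a closed-form test for whether the dependence raises or lowers the delays.

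## I. Introduction

Aggregators let a large population of sensors reach a distant sink through random access. In the network of Pappas, Dimitriou and Chen [1], each of two aggregators stores the packets from its own area that the sink has missed. The aggregators then contend for a second channel to forward them. The two queues are therefore coupled twice. Their services interact on the second hop, and their arrivals are dependent because one collision at the sink can feed both.

The stability conditions in [1] involve only the arrival rates, so they do not see the second coupling. It enters the boundary value problems of [1], and its mean delay bounds for a symmetric network, which are derived for one sensor per area. These results leave the following question unanswered. *If the traffic offered to each aggregator is fixed, does stronger dependence between the two streams harm both aggregators?*

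The answer is not evident. Simultaneous arrivals make the queues collide more often, but they can also make the network empty more often. Moment calculations give at best one linear combination of the two mean delays, and its coefficients can have opposite signs.

Delay in two-user ALOHA has been studied with generating functions in [2], [3], and for symmetric capture channels in [4]. Transforms for the related coupled processor model are derived in [5], for simultaneous arrivals in [6], and for independent Lévy inputs in [7]. The work in [8] bounds performance measures of quarter-plane walks by linear programming.

The closest comparison results are those of Li and Xu [9], who order joint performance measures of parallel queues with correlated arrivals. Their servers do not interact, so the law of an individual queue is unaffected by the correlation. Interacting servers are compared by pathwise coupling in [10], and general dependence orderings of Markov processes rest on monotonicity of the transition kernel [11], [12]. In our problem the ordering is not preserved from slot to slot, and an ordered coupling need not exist. To our knowledge, the individual stationary queues of this model have not been ordered by the dependence of their inputs.

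### A. Contributions

We answer the question affirmatively throughout the open stability region, for the model of Section II.

First, we show that the joint stationary tail is the minimal solution of a nonnegative linear system (Theorem III.3). Two classical ideas enter. Away from the axes we use Siegmund duality [13], which was extended to non-interacting parallel queues in [14]. On the axes we use the summed balance equation behind the Pollaczek–Khinchine formula, which in the M/G/1 queue turns convex order of service times into stochastic order of waiting times [12]. The new observation is that, for two interacting queues, these equations form a closed system with nonnegative coefficients.

Second, we deduce the comparison of queue lengths and delays (Theorems IV.1 and IV.2). It also shows that, at fixed per-link service probabilities, more frequent simultaneous decoding on the second hop cannot reduce either mean delay.

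Third, we obtain convergent two-sided bounds on each mean delay for any numbers of sensors (Theorem V.2). We also determine the direction of the effect under Rayleigh fading (Theorem VI.1). The numerical study in [1] finds networks that are stable with few sensors, unstable with more, and stable again with many. In these examples, the dependence raises both delays in the first stable range and lowers both in the second.

Section II introduces the model, and Section III derives the linear system. Sections IV and V contain the comparisons and the delay bounds. Section VI treats Rayleigh fading, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Layer Model

Area $k\in\{1,2\}$ contains $M_k$ saturated sensors and an aggregator $R_k$ with an infinite FIFO buffer. A packet enters that buffer if $R_k$ decodes it and the sink does not.

Let $N_n=(N_{1,n},N_{2,n})$ be the queue lengths at the start of slot $n$. Let $D_n$ and $A_n$ be the departures and arrivals in that slot. Then
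$$
Q_n=N_n-D_n,\qquad N_{n+1}=Q_n+A_n. \tag{1}
$$
The arrival vectors are i.i.d. and independent of the second-hop channel. We write $A=(A_1,A_2)$ for a generic one, and set $\lambda_k=EA_k>0$ and $C=\operatorname{Cov}(A_1,A_2)$. In the network $A_k\le M_k$. Unless stated otherwise, we assume only that $Ee^{\epsilon(A_1+A_2)}<\infty$ for some $\epsilon>0$.

Vector inequalities and positive parts are taken componentwise, and $\mathbf 1=(1,1)$. We use the following standard orders [12].

- *Upper orthant order:* $X\le_{uo}X'$ if $P(X\ge z)\le P(X'\ge z)$ for all $z$. For scalars this is the stochastic order $\le_{st}$.
- *Concordance order:* $X\le_c X'$ if $X\le_{uo}X'$ and the two vectors have the same marginals.
- *Increasing convex order:* for scalars, $X\le_{icx}X'$ if $E(X-x)^+\le E(X'-x)^+$ for all $x$.

Let $A^\perp$ have independent components with the marginals of $A$. We call $A$ positively quadrant dependent (PQD) if $A^\perp\le_c A$, and negatively quadrant dependent (NQD) if $A\le_c A^\perp$.

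### B. Physical Layer Model

If only queue $k$ is nonempty, it sends one packet successfully with probability $\nu_k$. If both are nonempty, the departure vector is a fresh copy of $S\in\{0,1\}^2$, where
$$
ES_k=\mu_k,\qquad P(S=\mathbf 1)=\kappa .
$$
We assume $0<\mu_k\le\nu_k\le1$, and write $\delta_k=\nu_k-\mu_k$ for the loss due to interference. In the notation of [1], with $l=3-k$,
$$
\nu_k=\alpha_kp^D_{R_k,\{R_k\}},\qquad
\mu_k=\bar\alpha_l\nu_k+\alpha_1\alpha_2p^D_{R_k/R_1,R_2},\qquad
\kappa=\alpha_1\alpha_2p^D_{R_1,R_2,\{R_1,R_2\}} .
$$
Collision and capture channels have $\kappa=0$. The first hop matters only through the law of $A$, and is specified in Section VI.

We call the system *stable* if $(\lambda_1,\lambda_2)\in\mathcal R_1\cup\mathcal R_2$, where
$$
\mathcal R_k=\{\lambda_l<\mu_l,\ \ \lambda_k+\delta_k\lambda_l/\mu_l<\nu_k\},\qquad l=3-k. \tag{2}
$$
This is the region of [1, Theorem III.1] with strict inequalities.

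## III. Preliminary Analysis

**Lemma III.1.** *In a stable system, the chain $(Q_n)$ has a unique stationary law. If $Q$ has this law, then $P(Q=0)>0$ and all moments of $Q$ are finite.*

*Proof.* See Appendix A. ∎

From now on, $Q=(Q_1,Q_2)$ and $N=Q+A$ denote stationary vectors, with $Q$ and $A$ independent. Their tails on $\mathbb Z_+^2$ are
$$
U(z)=P(Q\ge z),\qquad V(z)=P(N\ge z).
$$
The delay $W_k$ of a typical packet at $R_k$ is the number of slots at whose start it is in the buffer. Little's law gives $EW_k=EN_k/\lambda_k$.

### A. The tail equations

Put $a_k=P(A_k=0)$, which is positive because $\lambda_k<1$. For a bounded function $u$ on $\mathbb Z_+^2$, let $\tilde u(z)=E\,u((z-A)^+)$. Define the operator $K$ by $Ku(0)=u(0)$ and
$$
Ku(z)=E\,\tilde u(z+S),\qquad z\ge\mathbf 1, \tag{3}
$$
$$
Ku(i,0)=\frac{\delta_1\tilde u(i,1)+\sum_{l\ge1}\big[P(A_1\ge l)-\nu_1P(A_1=l)\big]\,u((i-l)^+,0)}{\nu_1a_1},\qquad i\ge1. \tag{4}
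$$
Define $Ku(0,j)$ symmetrically. *All coefficients of $K$ are nonnegative.* The rows in (3) sum to $1$, and the rows on axis $k$ sum to
$$
w_k=1+\frac{\lambda_k-\mu_k}{\nu_ka_k}. \tag{5}
$$

Let $\mathsf P$ be the transition matrix of $(Q_n)$. The tail of a finite signed measure $\pi$ is the function $z\mapsto\pi\{y:y\ge z\}$.

**Lemma III.2.** *Let $u$ and $u^*$ be the tails of $\pi$ and $\pi\mathsf P$. Then*
$$
Ku(z)=u^*(z)\quad(z\ge\mathbf 1),\qquad
\nu_1a_1(Ku-u)(i,0)=\sum_{m\ge i}(u^*-u)(m,0)\quad(i\ge1), \tag{6}
$$
*and symmetrically on the other axis. In particular, $Ku=u$ if and only if $\pi\mathsf P=\pi$.*

*Proof.* By linearity, it suffices to prove (6) for a probability measure $\pi$. After the arrivals the tail is $\tilde u$. Both queues can be nonempty after service only if both were nonempty before it. Hence $u^*(z)=E\tilde u(z+S)$ for $z\ge\mathbf 1$.

The probability that queue 1 holds at least $i\ge1$ packets before service and has a departure is
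$$
f(i)=\nu_1\tilde u(i,0)-\delta_1\tilde u(i,1).
$$
Therefore
$$
u^*(i,0)=\tilde u(i,0)-f(i)+f(i+1). \tag{7}
$$
Set $T(i)=\sum_{l\ge1}P(A_1\ge l)\,u((i-l)^+,0)$. Telescoping in $l$ gives $T(i)-T(i+1)=\tilde u(i,0)-u(i,0)$. Thus
$$
(u^*-u)(i,0)=(T-f)(i)-(T-f)(i+1).
$$
By dominated convergence, $T(i)$ and $f(i)$ tend to zero. The series in (6) therefore equals $T(i)-f(i)$, which is $\nu_1a_1(Ku-u)(i,0)$ by (4).

Finally, $u^*(0)=u(0)$. So (6) shows that $Ku=u$ is equivalent to $u^*=u$, and a tail determines its measure. ∎

### B. The minimal solution

Let $U_0$ be the indicator of the origin, and let $U_{m+1}=KU_m$.

**Theorem III.3.** *In a stable system, $U_m\uparrow U$ pointwise. Consequently, every bounded $u\ge0$ with $u(0)=1$ and $Ku\le u$ satisfies $U\le u$.*

*Proof.* Lemma III.2 gives $KU=U$. Since $U_0\le KU_0$ and $U_0\le U$, the functions $U_m$ increase to a limit $U_\infty\le U$. By monotone convergence, $KU_\infty=U_\infty$. Lemma III.1 gives
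$$
\sum_zU_\infty(z)\le\sum_zU(z)=E[(Q_1+1)(Q_2+1)]<\infty .
$$
Hence
$$
\pi(i,j)=U_\infty(i,j)-U_\infty(i+1,j)-U_\infty(i,j+1)+U_\infty(i+1,j+1)
$$
defines a finite signed measure with tail $U_\infty$ and total mass $1$. It is invariant by Lemma III.2.

We have $|\pi|\le|\pi|\mathsf P$, and the two sides have equal mass. So $|\pi|$ is invariant, and so are the positive and negative parts of $\pi$. By uniqueness, both parts are multiples of the stationary law. Thus $\pi$ is that law and $U_\infty=U$.

For the last claim, $U_0\le u$ implies $U_m\le K^mu\le u$. ∎

**Remark 1.** Normalizing the nonzero rows of $K$ defines a dual random walk. Give a path the weight $w_k$ for each step taken from axis $k$. Then $U(z)$ is the expected weight, on the event that the walk from $z$ reaches the origin. If $\lambda_k\le\mu_k$ for both $k$, the weights are survival probabilities and $U$ is a hitting probability. Otherwise one weight exceeds $1$, and the theorem still holds. This walk differs from the risk process of [15], for which no clear duality with coupled processors was found.

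## IV. Comparison of Queue Lengths and Delays

### A. Main results

Primes refer to a second system satisfying the assumptions of Section II.

**Theorem IV.1.** *Consider two stable systems with*
$$
A\le_{uo}A',\qquad \nu_k'\le\nu_k,\quad\mu_k'\le\mu_k\quad(k=1,2),\qquad P(S=0)\le P(S'=0).
$$
*Then $Q\le_{uo}Q'$ and $N\le_{uo}N'$.*

*Proof.* We apply the unprimed operator $K$ to $u=U'$ and show that $Ku\le u$. Conditioning on $Q'$ gives
$$
\tilde u(z)=P(Q'+A\ge z)\le P(Q'+A'\ge z)=V'(z). \tag{8}
$$
The assumptions on service imply $P(S\le y)\le P(S'\le y)$ for every $y\in\mathbb Z^2$. Hence, for $z\ge\mathbf 1$,
$$
Ku(z)\le EV'(z+S)=P(S\le N'-z)\le P(S'\le N'-z)=U'(z),
$$
where $S$ and $S'$ are independent of $N'$.

On the first axis, summing (7) gives
$$
\sum_{m\ge i}u^*(m,0)=(1-\nu_1)\tilde u(i,0)+\sum_{m>i}\tilde u(m,0)+\delta_1\tilde u(i,1).
$$
The sums are finite and all coefficients are nonnegative. By (8), the right side is at most
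$$
\sum_{m\ge i}V'(m,0)-\nu_1P(N_1'\ge i,N_2'=0)-\mu_1P(N_1'\ge i,N_2'>0).
$$
Replacing $(\nu_1,\mu_1)$ by $(\nu_1',\mu_1')$ cannot decrease this expression. By (7) for the primed system, the result equals $\sum_{m\ge i}U'(m,0)$. Now (6) yields $Ku(i,0)\le u(i,0)$. The second axis is symmetric.

Theorem III.3 gives $U\le U'$. Conditioning on $A$ and using (8), we obtain $V(z)\le P(Q'+A\ge z)\le V'(z)$. ∎

For the delays we need a moment identity. In stationarity, $f(i)=T(i)$ in the proof of Lemma III.2, that is,
$$
\nu_1V(i,0)-\delta_1V(i,1)=\sum_{l\ge1}P(A_1\ge l)\,U((i-l)^+,0). \tag{9}
$$
Summing over $i\ge1$ and using $EQ_1=EN_1-\lambda_1$ gives
$$
(\nu_1-\lambda_1)EN_1=\delta_1b_1+\sigma_1, \tag{10}
$$
where $b_k=E[N_k;N_{3-k}>0]$ and $\sigma_k=\tfrac12E[A_k(A_k+1)]-\lambda_k^2$. The same identity holds for queue 2.

The next theorem answers the question of the introduction.

**Theorem IV.2.** *Consider two stable systems with the same $\nu_k$ and $\mu_k$, such that $A\le_cA'$ and $\kappa\le\kappa'$. Then*
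$$
N_k\le_{st}N_k'\qquad\text{and}\qquad W_k\le_{icx}W_k',\qquad k=1,2.
$$
*Moreover,*
$$
EW_1'-EW_1\ \ge\ \frac{\delta_1P(Q_2=0)}{\lambda_1(\nu_1-\lambda_1)}\Big(E[A_1';A_2'>0]-E[A_1;A_2>0]\Big), \tag{11}
$$
*and symmetrically for $W_2$.*

*Proof.* See Appendix B. ∎

Thus, treating the inputs as independent gives a lower bound on every delay moment $EW_k^m$, $m\ge1$, when $A$ is PQD. It gives an upper bound when $A$ is NQD. For arrivals in $\{0,1\}^2$, the last factor in (11) is $C'-C$. In that case $EW_k$ is strictly increasing in the covariance whenever $\delta_k>0$.

**Remark 2.** The queue-length comparison also covers stable exponential coupled processors [5] with Poisson batch arrivals, provided that each server is at least as fast when alone and the batches have an exponential moment. Generate the services by a Poisson clock whose rate is the sum of the two maximal service rates. Just before its ticks, the queues follow (1) with $\kappa=0$, and $A$ is a geometric sum of batches. The order $\le_{uo}$ is preserved by independent sums and mixtures, and Poisson ticks see time averages.

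### B. Limits of the comparison

**Remark 3 (no ordered coupling).** Let $p=P(N\ge\mathbf 1)$. Taking $i=1$ in (9) gives $\lambda_k=\nu_kP(N_k>0)-\delta_kp$, so
$$
P(N=0)=1-\frac{\lambda_1}{\nu_1}-\frac{\lambda_2}{\nu_2}+\Big(1-\frac{\delta_1}{\nu_1}-\frac{\delta_2}{\nu_2}\Big)p .
$$
In the setting of Theorem IV.2, with arrivals in $\{0,1\}^2$, we have
$$
p'-p\ge P(Q+A'\ge\mathbf 1)-P(Q+A\ge\mathbf 1)=P(Q=0)(C'-C).
$$
If $C'>C$ and $\delta_1/\nu_1+\delta_2/\nu_2<1$, the primed network is therefore empty more often. No coupling with $N\le N'$ exists.

**Remark 4 (finite times).** Let $A$ equal $(1,1)$ or $(2,0)$ with probability $\epsilon$ each, and $0$ otherwise. Define $A'$ in the same way with $(1,0)$ and $(2,1)$. Then $A\le_cA'$, and both systems are stable for small $\epsilon$. Starting from $N_0=0$,
$$
P(Q_{1,1}\ge1)=\epsilon(2-\mu_1),\qquad P(Q_{1,1}'\ge1)=\epsilon(2-\nu_1).
$$
If $\delta_1>0$, it follows that $P(N_{1,2}'\ge1)<P(N_{1,2}\ge1)$. So the stochastic order fails after two slots, although it holds in steady state.

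**Remark 5 (three aggregators).** Let queues 1 and 2 have Bernoulli arrivals and be served with probability one. Let queue 3 have independent Bernoulli arrivals of rate $\lambda_3$. Serve it with probability $\beta^j$, where $0<\beta<1$, when $j$ other queues are nonempty. It then sees i.i.d. service with probability
$$
s=1-(1-\beta)(\lambda_1+\lambda_2)+(1-\beta)^2E[A_1A_2].
$$
For $\lambda_3<s$, its mean delay is $(1-\lambda_3)/(s-\lambda_3)$. This strictly decreases as the arrivals become more concordant.

## V. Explicit Bounds for the Mean Delay

### A. The error of assuming independent inputs

The product $Q_1Q_2$ vanishes unless both queues were nonempty before service. Hence, in stationarity,
$$
E[Q_1Q_2]=E[N_1N_2]-\mu_2b_1-\mu_1b_2+\kappa p .
$$
From $N=Q+A$ we also have
$$
E[N_1N_2]=E[Q_1Q_2]+\lambda_2EN_1+\lambda_1EN_2+C-\lambda_1\lambda_2 .
$$
Suppose $\delta_1,\delta_2>0$, and put $g_k=\mu_l(\nu_k-\lambda_k)/\delta_k-\lambda_l$ with $l=3-k$. Eliminating $b_1,b_2$ by (10) gives
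$$
g_1EN_1+g_2EN_2=\frac{\mu_2\sigma_1}{\delta_1}+\frac{\mu_1\sigma_2}{\delta_2}-\lambda_1\lambda_2+C+\kappa p. \tag{12}
$$
Identities of this type are known [1], [4], [7]. Theorem IV.2 lets us separate the two queues in (12).

**Corollary V.1.** *Let the system be stable with $\kappa=0$, and let $\delta_k>0$ and $g_k>0$ for both $k$. Let $W_k^\perp$ be the delay under the input $A^\perp$. If $A$ is PQD or NQD, then $EW_k-EW_k^\perp$ lies between $0$ and $C/(\lambda_kg_k)$.*

*Proof.* By (12), $\sum_kg_k\lambda_k(EW_k-EW_k^\perp)=C$. By Theorem IV.2, the two terms are both nonnegative or both nonpositive. ∎

The condition $g_1,g_2>0$ holds, for instance, whenever $\lambda_k<\mu_k$ for both $k$.

The effect of dependence can be arbitrarily large. Take $\nu_k=1$, $\mu_k=\frac12$, $\kappa=0$, and Bernoulli arrivals of common rate $\lambda<\frac12$. Then (12) gives
$$
EW_k=1+\frac{P(A=\mathbf 1)}{2\lambda(1-2\lambda)} .
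$$
The delay is one slot for mutually exclusive arrivals. For independent arrivals its mean diverges as $\lambda\uparrow\frac12$.

### B. Convergent bounds for any number of sensors

If $A_k\le M_k$, then $U_m$ vanishes outside the rectangle $\{z\le(mM_1,mM_2)\}$. It is therefore computed from (3) and (4) in finitely many arithmetic operations.

**Theorem V.2.** *Let the system be stable, with $A_k\le M_k$ for $k=1,2$. There are $r<1$ and a summable function $\bar U$, constructed from the system parameters, such that $U_m\le U\le U_m+r^m\bar U$ for all $m$. In particular,*
$$
0\le EW_1-1-\frac1{\lambda_1}\sum_{i=1}^{mM_1}U_m(i,0)\le\frac{r^m}{\lambda_1}\sum_{i\ge1}\bar U(i,0),
$$
*and symmetrically for $W_2$.*

*Proof.* See Appendix C. ∎

For $\kappa>0$, the bounds in [1] concern a symmetric system and have a fixed gap. The gap in Theorem V.2 can be made arbitrarily small. Its rate $r$ depends on the load.

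## VI. Rayleigh Fading and Numerical Results

### A. The dependence created by the sink

We now specify the first hop, following the SINR model of [1].

- Each sensor of area $k$ transmits independently with probability $t_k\in(0,1)$.
- Received powers are exponential, and independent across links and slots.
- All sensors have the same mean power at the sink. Those of area $k$ have a common mean power at $R_k$ and are not heard by the other aggregator.
- The noise powers are positive, and a packet is decoded when its SINR is at least $\gamma>0$.

Let $q$ and $q_k$ be the success probabilities of a lone transmission at the sink and at $R_k$. Each interferer multiplies a success probability by $\beta=1/(1+\gamma)$. Put
$$
c_k=1-t_k+t_k\beta,\qquad d_k=1-t_k+t_k\beta^2,
$$
$$
\Lambda_k=q_kM_kt_kc_k^{M_k-1},\qquad x_k=(d_k/c_k)^{M_k-1},\qquad y_k=c_k^{M_k}.
$$

**Theorem VI.1.** *Under these assumptions the following hold.*

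1. *If $\gamma\ge1$, then $A\in\{0,1\}^2$ and*
$$
C=q\Lambda_1\Lambda_2x_1x_2\Big(\frac{y_1}{x_1}+\frac{y_2}{x_2}-2\beta-qy_1y_2\Big). \tag{13}
$$
*The vector $A$ is PQD if $C\ge0$ and NQD if $C\le0$. If the system is stable and $\delta_k>0$, then $EW_k-EW_k^\perp$ has the sign of $C$.*
2. *For any fixed $\gamma>0$, $M_1$, $M_2$, $q$, $q_1$ and $q_2$, the vector $A$ is PQD when $t_1$ and $t_2$ are sufficiently small.*

*Proof.* See Appendix D. ∎

Since $d_k>c_k^2$, the ratio $y_k/x_k$ tends to zero as $M_k$ grows. For $\gamma\ge1$ and fixed $t_1,t_2$, the covariance is therefore negative once both areas contain enough sensors.

### B. The two stable ranges

Let $M_k=M$ and $t_k=t$, and drop the index of $c_k$ and $d_k$. The sign of $C$ is that of
$$
h(M)=2c\,(c^2/d)^{M-1}-2\beta-qc^{2M}.
$$
Because $c^2<c^2/d<1$, the derivative $h'$ can change sign only from positive to negative. So $h$ attains its minimum over an interval at an endpoint. Also, $h$ decreases in $q$, and $h(M)<0$ as soon as $(d/c^2)^{M-1}\ge c/\beta$.

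Table I applies these facts to the four settings with $\gamma>1$ in [1, Table I].

**Table I.** Sign of the covariance. The values of $h$ are rounded and taken at $q=1$.

| $\gamma$ | $t$ | Stable values of $M\le30$ in [1] | $h(1)$ | $h(7)$ | $C<0$ for every $q$ when |
|---|---|---|---|---|---|
| 1.2 | 0.2 | 1–3 and 19–30 | 0.08 | 0.15 | $M\ge13$ |
| 2 | 0.2 | 1–2 and 14–30 | 0.32 | 0.21 | $M\ge12$ |
| 1.2 | 0.1 | 1–7 | 0.09 | 0.22 | $M\ge26$ |
| 2 | 0.1 | 1–6 and 28–30 | 0.33 | 0.38 | $M\ge24$ |

In every row, $C>0$ throughout the first stable range. Where a second stable range is listed, $C<0$ throughout it. *Relative to independent inputs, the common sink raises both mean delays in the sparse range and lowers both in the dense range.* The covariance carries the factor $q$, so it is small when the direct link is weak.

## VII. Conclusions and Future Directions

In the stable two-queue model of Section II, neither aggregator benefits from more concordant traffic. Each stationary queue grows in the stochastic order, and each FIFO delay grows in the increasing convex order. The nonnegative linear system behind this comparison also yields convergent delay bounds for any numbers of sensors.

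We do not know whether the delays are also ordered in the usual stochastic order. Remark 5 shows that an extension to three or more aggregators needs further assumptions on the interference. Aggregators that forward several packets per slot, and arrivals that are dependent over time, are not covered by our argument.

## Appendix A: Proof of Lemma III.1

By symmetry, assume $(\lambda_1,\lambda_2)\in\mathcal R_1$.

*The origin is accessible for $(Q_n)$ from every state.* If $P(A=0)>0$, a run of slots without arrivals empties the system with positive probability.

Otherwise $\lambda_1+\lambda_2\ge1$. With $\rho=\lambda_2/\mu_2\in(0,1)$, condition (2) gives
$$
\lambda_1+\lambda_2<(1-\rho)\nu_1+\rho(\mu_1+\mu_2).
$$
Hence $\mu_1+\mu_2>1$, and so $\kappa>0$. In any slot, all nonempty queues are then served with positive probability.

Since $\lambda_1+\lambda_2<2$, one of $(1,0)$ and $(0,1)$ is a possible value of $A$. In the first case, use slots with $A_1=0$ until $Q_1=0$, and then slots with $A=(1,0)$ until $Q_2=0$. The second case is symmetric.

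Both chains in (1) therefore have a single closed communicating class. A stationary law of $(Q_n)$ is unique and charges the origin.

*Existence and moments.* Put $c=\delta_1/\mu_2$ and
$$
\Phi_1(z)=e^{\theta(z_1+cz_2)},\qquad \Phi_2(z)=e^{\theta(1+c)z_2}.
$$
Consider one step of $(N_n)$ from $z$. If $z_1>0$, the mean increment of $z_1+cz_2$ is $\lambda_1+c\lambda_2-\nu_1<0$, whether or not $z_2=0$. If $z_2>0$, the mean increment of $z_2$ is at most $\lambda_2-\mu_2<0$.

There are only four increment laws, and each has an exponential moment. For small $\theta>0$, one step therefore multiplies $\Phi_k$ in expectation by at most some $r_*<1$ when $z_k>0$. In every state it multiplies $\Phi_k$ by at most a constant.

Along the axis $z_k=0$, the ratio $\Phi_k/\Phi_{3-k}$ tends to zero. So, outside a finite set, one step multiplies $\Phi=\Phi_1+\Phi_2$ in expectation by at most $(1+r_*)/2$. The Foster–Lyapunov criterion [16] gives a stationary law with $E\Phi(N)<\infty$. Since $Q\le N$, the lemma follows. ∎

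## Appendix B: Proof of Theorem IV.2

We have $P(S=0)=1-\mu_1-\mu_2+\kappa$, so Theorem IV.1 applies. It gives $V\le V'$, and in particular $N_k\le_{st}N_k'$.

*Delays.* Start from queue lengths $z$. Let $\psi_\tau(z)$ be the expected number of the $z_1$ initial packets of queue 1 that remain after $\tau$ slots. A packet with delay $w$ is present at the start of both slots $n$ and $n+\tau$ for exactly $(w-\tau)^+$ values of $n$. Little's law therefore gives
$$
\lambda_1E(W_1-\tau)^+=E\psi_\tau(N),\qquad \tau=0,1,\dots \tag{14}
$$

While an initial packet remains, queue 1 is nonempty. During that time, queue 2 follows
$$
Y_0=z_2,\qquad Y_{n+1}=(Y_n-S_{2,n})^++A_{2,n}.
$$
Here $(S_{1,n},S_{2,n},S_n^*)$ are i.i.d. triples. The first two components have the law of $S$, and $S_n^*\ge S_{1,n}$ is Bernoulli with mean $\nu_1$. Put
$$
B_\tau(z_2)=\sum_{n<\tau}\big(S_{1,n}1_{\{Y_n>0\}}+S_n^*1_{\{Y_n=0\}}\big).
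$$
Each $Y_n$ is nondecreasing in $z_2$, so $B_\tau(z_2)$ is nonincreasing in $z_2$. By the FIFO rule,
$$
\psi_\tau(z)=E(z_1-B_\tau(z_2))^+=\sum_{i=1}^{z_1}P(B_\tau(z_2)<i)=\sum_{i\ge1,\ j\ge0}\omega_\tau(i,j)\,1_{\{z\ge(i,j)\}}, \tag{15}
$$
where
$$
\omega_\tau(i,0)=P(B_\tau(0)<i),\qquad \omega_\tau(i,j)=P(B_\tau(j)<i)-P(B_\tau(j-1)<i)\quad(j\ge1).
$$
All these weights are nonnegative. Hence $V\le V'$ implies $E\psi_\tau(N)\le E\psi_\tau(N')$.

We next show $\psi_\tau\le\psi_\tau'$ by induction. Both functions equal $z_1$ when $\tau=0$, and both vanish when $z_1=0$. For $z_1>0$,
$$
\psi_{\tau+1}(z)=E\psi_\tau\big(z-D+(0,A_2)\big),
$$
where $D$ is the departure vector from $z$. The law of $A_2$ is the same in both systems, and $P(D\le y)\le P(D'\le y)$ for all $y$. By (15), replacing $D$ by $D'$ cannot decrease the right side. Replacing $\psi_\tau$ by $\psi'_\tau$ then completes the induction.

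Now (14) gives $E(W_1-\tau)^+\le E(W_1'-\tau)^+$ for all integers $\tau\ge0$. For variables with values in the positive integers, this is $W_1\le_{icx}W_1'$. Queue 2 is symmetric.

*Proof of (11).* Since $Q\le_{uo}Q'$,
$$
b_1'=\sum_{i\ge1}P(Q'+A'\ge(i,1))\ge E[Q_1+A_1';\,Q_2+A_2'>0],
$$
with $Q$ independent of $A'$. Subtract $b_1=E[Q_1+A_1;\,Q_2+A_2>0]$. Because $A$ and $A'$ have the same marginals, the contributions of $\{Q_2>0\}$ cancel, and so do those of $Q_1$. Thus
$$
b_1'-b_1\ge P(Q_2=0)\big(E[A_1';A_2'>0]-E[A_1;A_2>0]\big).
$$
Equation (10) and Little's law give (11). ∎

## Appendix C: Proof of Theorem V.2

By symmetry, assume $(\lambda_1,\lambda_2)\in\mathcal R_1$. We build $\bar U$ from the dominant system [17] in which queue 1 never empties.

Let $F$ be the stationary tail of the recursion $Y\mapsto(Y+A_2-S_2)^+$, and let $G(j)=EF((j-A_2)^+)$. For $j\ge1$ we have $F(j)=(1-\mu_2)G(j)+\mu_2G(j+1)$. Summing as in Lemma III.2 gives
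$$
\mu_2G(j)=\sum_{l\ge1}P(A_2\ge l)F((j-l)^+). \tag{16}
$$
This determines $F$ recursively from $F(0)=1$. It also gives $G(1)=\lambda_2/\mu_2$.

Since $\lambda_2<\mu_2$, (5) gives $w_2<1$. Choose $\theta>0$ with
$$
r_0=\max\{Ee^{\theta(A_2-S_2)},\ w_2e^{\theta M_2}\}<1 .
$$
The stationary $Y$ is distributed as the supremum of the random walk with steps $A_2-S_2$. The exponential supermartingale bound [18] therefore gives $F(j)\le e^{-\theta j}$.

Put $h_0(z)=F(z_2)$ and $h_1(z)=e^{-\theta z_2}$. A step of $K$ lowers coordinate $k$ by at most $M_k$. We evaluate $K$ on these two functions.

- For $z\ge\mathbf 1$, (3) gives $Kh_0=h_0$ and $Kh_1\le r_0h_1$.
- For $z=(0,j)$ with $j\ge1$, (16) gives $Kh_0=h_0$. Also $Kh_1\le w_2e^{\theta M_2}h_1\le r_0h_1$.
- For $z=(i,0)$ with $i\ge1$, both functions equal $1$. Here $Kh_1\le w_1$ and $Kh_0=1-\varepsilon$, where (2) gives
$$
\varepsilon=\frac{\nu_1-\lambda_1-\delta_1\lambda_2/\mu_2}{\nu_1a_1}>0.
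$$

Choose $\eta\in(0,1)$ so small that
$$
r_1=\max\{1-\eta(1-r_0),\ (1-\eta)(1-\varepsilon)+\eta w_1\}<1 .
$$
Let $h_2=(1-\eta)h_0+\eta h_1$. Since $h_2\le h_1$, the three cases give $Kh_2\le r_1h_2$ away from the origin.

Finally, choose $x\in(0,1)$ with $r=r_1x^{-M_1}<1$, and set
$$
\bar U(z)=x^{z_1}h_2(z).
$$
This function is summable, $\bar U(0)=1$, and $K\bar U\le r\bar U$ away from the origin. Theorem III.3 gives $U\le\bar U$.

The function $\bar U-U_0$ is nonnegative and vanishes at the origin, so $K(\bar U-U_0)\le r(\bar U-U_0)$ everywhere. Hence
$$
0\le U-U_m=K^m(U-U_0)\le K^m(\bar U-U_0)\le r^m\bar U .
$$
The delay bounds follow from $EW_1=1+\lambda_1^{-1}\sum_{i\ge1}U(i,0)$ and its counterpart for queue 2. ∎

## Appendix D: Proof of Theorem VI.1

*Part 1.* When $\gamma\ge1$, each receiver decodes at most one packet per slot. Hence $A\in\{0,1\}^2$.

Let $J_k\sim\mathrm{Bin}(M_k,t_k)$ count the active sensors in area $k$. Given $J=(J_1,J_2)$, the three receivers act independently. Aggregator $k$ decodes a packet with probability $f_k=q_kJ_k\beta^{J_k-1}$. The sink decodes any specified transmitted packet with probability $q\beta^{J_1+J_2-1}$, and these events are disjoint. Therefore
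$$
E[A_k\mid J]=f_k(1-q\beta^{J_1+J_2-1}),\qquad
E[A_1A_2\mid J]=f_1f_2(1-2q\beta^{J_1+J_2-1}).
$$
The binomial generating function gives $Ef_k=\Lambda_k$, $E[f_k\beta^{J_k-1}]=\Lambda_kx_k$ and $E\beta^{J_k}=y_k$. Thus
$$
\lambda_k=\Lambda_k(1-qx_ky_{3-k}),\qquad E[A_1A_2]=\Lambda_1\Lambda_2(1-2q\beta x_1x_2),
$$
which yields (13).

On $\{0,1\}^2$, the tails of $A$ and $A^\perp$ differ only at $\mathbf 1$, where the difference is $C$. The remaining claims follow from Theorem IV.2 and (11).

*Part 2.* Fix $1\le i\le M_1$ and $1\le j\le M_2$. Let $\rho_k(m)$ be the probability that $R_k$ decodes all of $m$ simultaneous packets. Let $\phi(i,j)$ be the probability that the sink decodes nothing when $J=(i,j)$. As $t_1,t_2\to0$,
$$
P(A\ge(i,j))=\binom{M_1}{i}\binom{M_2}{j}t_1^it_2^j\big[\rho_1(i)\rho_2(j)\,\phi(i,j)+O(t_1+t_2)\big].
$$
The product $P(A_1\ge i)P(A_2\ge j)$ has the same expansion, with $\phi(i,0)\phi(0,j)$ in place of $\phi(i,j)$.

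If $\rho_1(i)\rho_2(j)=0$, both quantities vanish exactly, because extra transmitters cannot help decoding. Otherwise it suffices to show that $\phi(i,j)>\phi(i,0)\phi(0,j)$.

For each area, consider the event that all its packets would be lost at the sink even if the other area were silent. These two events are independent, and together they imply that all packets are lost. This gives the weak inequality.

For strictness, let $\sigma^2$ be the noise power at the sink, and let $X$ be the received power of one active sensor of area 1. Let $I_1$ and $I_2$ be the total powers of the other active sensors in the two areas. With positive probability, each of these other powers is below $\gamma\sigma^2$ and
$$
\gamma(\sigma^2+I_1)<X<\gamma(\sigma^2+I_1+I_2).
$$
All packets are then lost, although one would be decoded if area 2 were silent. So the inequality is strict.

There are finitely many pairs $(i,j)$, and hence $A$ is PQD for all sufficiently small $t_1,t_2$. ∎
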